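# Minimax rates for the forward density and the limits of penalized inverse regression in high-dimensional mixture of experts models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian-gated mixtures of experts are applied to high-dimensional regression by modelling the $D$ predictors given the response and then inverting the fit. Nguyen, Nguyen, Chamroukhi and Forbes proved oracle inequalities for the first step. We ask how far such bounds can be improved for the forward density, that of the response given the predictors. We assume that the response is scalar and uniform, and that the predictors follow a smooth bi-Lipschitz curve plus Gaussian noise with unknown, well-conditioned diagonal covariance. We determine the minimax squared Hellinger risk from $n$ observations in both directions, up to constants. For twice differentiable curves with squared signal of order $D$, the inverse rate is $1\wedge Dn^{-4/5}$. The forward rate equals $n^{-2/5}$ throughout $n^{2/5}\le D\le n^2$, and tends to zero exactly when $D=o(n^4)$. In contrast, a mixture of affine experts selected by inverse likelihood, with a penalty equal to a large multiple of the dimension times $\ln(nD)$, has worst-case forward risk at least of the order of the inverse rate.

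## 1. Introduction

### 1.1. Mixture of experts models and inverse regression

The Gaussian locally-linear mapping (GLLiM) of [2] and its block-diagonal version (BLLiM) of [3] describe a predictor $X\in\mathbb R^D$, given a low-dimensional response $Y$, by a mixture of affine Gaussian experts. Bayes' formula turns this *inverse* density into a *forward* density of $Y$ given $X$, which is used for prediction.

Nguyen, Nguyen, Chamroukhi and Forbes [1] select such models, and their polynomial extensions, by penalized likelihood. Their Theorems 3.1 and 3.2 bound the inverse risk by the best trade-off between a Kullback–Leibler bias and a term of order $\dim(S_m)\ln n/n$. The same theorems may be applied to forward models. In either direction, a model with $K$ experts has dimension at least $KD$.

### 1.2. Goals

These bounds say nothing when $D\ge n$, although inverse regression is designed for that case. Their tightness and a minimax analysis are left open in [1]. We address three questions. Can the inverse bound be improved? Can the forward density be estimated faster than the inverse one? If so, does the inverted penalized estimator achieve this?

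### 1.3. Related literature

Convergence rates for mixtures of polynomial experts are given in [4]. Oracle inequalities for dense and sparse mixtures of experts are proved in [5], with a lower bound proportional to the number of expert parameters. Norets and Pati [6] obtain adaptive rates for Gaussian-gated conditional densities, with an exponent that deteriorates with the number of relevant predictors.

The closest earlier work on the benefit of many informative predictors is that of Cook, Forzani and Rothman [7]. They call such regressions *abundant*, and estimate linear sufficient reductions when the inverse mean lies in a subspace of fixed dimension. Wu and Maggioni [8, 9] use inverse regression to learn the tangents of a curve or manifold, and estimate a regression function at a low-dimensional rate. Here the curve may span all of $\mathbb R^D$, and the target is a conditional density whose width shrinks as the signal grows. We know of no earlier minimax rate for this problem.

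Our inverse rate is the vector-valued form of Stone's rate [10] and is included for comparison. The forward estimator integrates an estimating equation, as in Wedderburn's quasi-likelihood [11]. It combines fits from separate subsamples with undersmoothing, in the spirit of [12]. The lower bounds use Assouad's hypercube [13], a bound on zeros of Gaussian sums from [14], and the discretization argument of [15].

### 1.4. Main contributions

We work with a uniform scalar response, diagonal Gaussian noise, and a bi-Lipschitz inverse mean of integer smoothness $\beta\ge2$ and squared scale $\Lambda\in[1,D]$.

Theorem 3.1 gives both minimax rates for all $n$, $D$ and $\Lambda$, with no logarithmic gap. The estimators depend on $\beta$ and $\Lambda$. Theorem 3.2 bounds from below the number of affine experts needed in the forward direction. Theorem 3.3 shows that selecting affine experts by inverse likelihood, with a penalty of the shape used in [1], gives a worst-case forward risk no better than the inverse rate. When $\beta=2$ and $\Lambda=D$, that procedure stops being uniformly consistent by $D=n^{4/5}$, whereas the problem remains solvable for all $D=o(n^4)$.

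### 1.5. Main challenges

When $D\ge n$, the inverse density cannot be estimated consistently, so the upper bound cannot pass through it. We use a dimension-free stability inequality (Lemma 4.1). It involves only the tangent of the curve and one scalar function.

For the lower bound, the laws of $X$ under different hypotheses may be almost mutually singular. The forward loss is then not a common metric on the hypotheses. We treat the test point as one more observation and compare two draws from the posterior distribution of the curve.

### 1.6. Organization

Section 2 gives the framework and Section 3 the results. They are proved in Section 4, and Section 5 concludes. Three lemmas are proved in Appendix A.

## 2. Notation and framework

Let $n\ge1$, $D\ge2$ and $\beta\ge2$ be integers, and let $1\le\Lambda\le D$. Positive constants $c,C$ depend only on $\beta$ and may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$. The Euclidean norm is $|\cdot|$, and $\Phi_q(\cdot;\mu,\Sigma)$ is a Gaussian density on $\mathbb R^q$. We fix an orthonormal basis $e_1,\dots,e_D$ with $e_1=D^{-1/2}(1,\dots,1)$.

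### 2.1. GLLiM and BLLiM models

An inverse density with $K$ affine experts has the form

$$
s_\theta(x\mid y)=\sum_{k=1}^K\frac{\pi_k\Phi_1(y;c_k,\Gamma_k)}{\sum_j\pi_j\Phi_1(y;c_j,\Gamma_j)}\,\Phi_D(x;A_ky+b_k,\Sigma_k).
$$

By [1, Lemma 2.1], the associated forward density is

$$
s^*_\theta(y\mid x)=\sum_{k=1}^K\frac{\pi_k\Phi_D(x;c^*_k,\Gamma^*_k)}{\sum_j\pi_j\Phi_D(x;c^*_j,\Gamma^*_j)}\,\Phi_1(y;A^*_kx+b^*_k,\Sigma^*_k),\tag{2.1}
$$

where the starred parameters are explicit functions of $\theta$.

An index $m=(K,\mathbf B)$ specifies $K$ and a block-diagonal structure for each $\Sigma_k$. Put $M=nD$. In the model $S_m$ we require that $\pi_k\ge M^{-2}$, that the entries of $c_k,A_k,b_k$ lie in $[-M^2,M^2]$, and that $\Gamma_k$ and the eigenvalues of $\Sigma_k$ lie in $[M^{-2},M^2]$. For large $M$, these ranges contain any fixed bounds such as those of [1]. The number of free parameters satisfies $\dim(S_m)\ge3KD$.

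### 2.2. Class of true distributions

We observe $n$ independent copies of $(X,Y)$, where $Y$ is uniform on $[0,1]$ and

$$
X=F(Y)+\zeta,\qquad F=\sqrt\Lambda\,f,\qquad \zeta\sim N(0,\Sigma)\text{ independent of }Y.
$$

The class $\mathcal P$ consists of the laws for which $\Sigma=\operatorname{diag}(\sigma_k^2)$ with $1\le\sigma_k^2\le2$, and $f\in C^\beta([0,1],\mathbb R^D)$ satisfies

$$
|f^{(j)}(y)|\le4\quad(0\le j\le\beta),\qquad |f(y)-f(y')|\ge|y-y'|.
$$

Both $f$ and $\Sigma$ are unknown. The abundant case is $\Lambda=D$, where the signal per predictor is of order one. We write $s_0(x\mid y)$ and $s_0^*(y\mid x)$ for the true conditional densities.

### 2.3. Loss functions and penalized estimators

With $d^2(p,q)=\int(\sqrt p-\sqrt q)^2$, the inverse and forward losses are

$$
\mathcal L(s)=\mathbb E_Y\,d^2\big(s_0(\cdot\mid Y),s(\cdot\mid Y)\big),\qquad
\mathcal L^*(s^*)=\mathbb E_X\,d^2\big(s_0^*(\cdot\mid X),s^*(\cdot\mid X)\big).
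$$

Kullback–Leibler divergences between conditional densities are averaged in the same way.

The loss in [1] is $\mathrm{JKL}_\rho(p,q)=\rho^{-1}\mathrm{KL}(p,(1-\rho)p+\rho q)$. It is at least $C_\rho d^2(p,q)$ by [1, Section 2.4]. Bounding KL by the chi-square divergence shows that it is at most $2\rho\,d^2(p,q)/\min(\rho,1-\rho)$. All our results therefore hold for this loss too, with constants that depend on $\rho$.

Let

$$
\operatorname{pen}(m)=\kappa\dim(S_m)\ln(nD),
$$

where $\kappa$ is deterministic and may depend on $n$ and $D$. This is the shape used in [1], with $\ln D$ accounting for the number of block structures.

Let $m_0$ be a one-expert model such that $\dim(S_m)\ge K\dim(S_{m_0})$ for every $m=(K,\mathbf B)$ that may be selected. This holds if $m_0$ is diagonal, and also if all models have full covariances. The model $S_{m_0}$ contains

$$
s_{\rm lin}(x\mid y)=\Phi_D(x;F_{\rm lin}(y),I),\qquad F_{\rm lin}(y)=2\sqrt\Lambda\,y\,e_1,
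$$

whose slopes are at most $2$. We call $(\hat m,\hat\theta)$, with $s_{\hat\theta}\in S_{\hat m}$, a *penalized estimator* if

$$
-\sum_{i=1}^n\ln s_{\hat\theta}(X_i\mid Y_i)+\operatorname{pen}(\hat m)\le-\sum_{i=1}^n\ln s_{\rm lin}(X_i\mid Y_i)+\operatorname{pen}(m_0)+D.\tag{2.2}
$$

This covers penalized maximum likelihood with optimization error at most $D$. Random subcollections and tighter parameter bounds are allowed, provided that $s_{\rm lin}\in S_{m_0}$ remains a candidate.

## 3. Main results

### 3.1. Minimax rates in the two directions

Define the bandwidths

$$
h_1=\Big(\frac D{n\Lambda}\Big)^{1/(2\beta+1)},\qquad h_2=\Big(\frac1{n\Lambda}\Big)^{1/(2\beta+1)},
$$

and the rates

$$
R=1\wedge\Lambda h_1^{2\beta},\qquad
R^*=1\wedge\Big(\min\{\Lambda h_1^{2\beta},\,h_1^{2\beta-2}\}+\Lambda h_2^{2\beta}\Big).
$$

**Theorem 3.1 (Minimax rates).** *For all $n\ge1$, $D\ge2$ and $1\le\Lambda\le D$,*

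$$
\inf_{\hat s}\sup_{\mathcal P}\mathbb E\,\mathcal L(\hat s)\asymp R,\qquad
\inf_{\hat s^*}\sup_{\mathcal P}\mathbb E\,\mathcal L^*(\hat s^*)\asymp R^*,
$$

*where the infima are over all estimators of the respective conditional density.*

The term $h_1^{2\beta-2}$ is the cost of estimating the tangent $f'$. The term $\Lambda h_2^{2\beta}$ is the cost of locating the response along the curve, and does not involve $D$. Uniformly consistent forward estimation is possible if and only if $D/(n\Lambda)\to0$ and $\Lambda/n^{2\beta}\to0$. By contrast, $R=1$ whenever $D\ge n$.

### 3.2. Lower bounds for GLLiM and BLLiM models

**Theorem 3.2 (Number of experts).** *There are constants $c,C_1>0$, depending only on $\beta$, with the following property. If $K\ge1$ and $\Lambda\ge C_1K^2$, there is a law in $\mathcal P$ with $\mathrm{KL}(s_0,s_{\rm lin})\le\Lambda K^{-2\beta}$ such that*

$$
\mathcal L^*(s^*)\ge c\,(1\wedge\Lambda K^{-2\beta})
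$$

*for every density $s^*$ of the form (2.1) with at most $K$ experts and arbitrary parameters.*

**Theorem 3.3 (Forward risk of penalized estimators).** *There is an absolute constant $\kappa_0$ such that, if $\kappa\ge\kappa_0$, every penalized estimator in the sense of (2.2) satisfies*

$$
\sup_{\mathcal P}\mathbb E\,\mathcal L^*(s^*_{\hat\theta})\ge cR .
$$

### 3.3. Consequences for model selection

For $\beta=2$ and $\Lambda=D$, the results read as follows, up to constants.

| Dimension | Forward minimax risk | Inverse minimax risk, and lower bound of Theorem 3.3 |
|---|---|---|
| $D\le n^{2/5}$ | $Dn^{-4/5}$ | $Dn^{-4/5}$ |
| $n^{2/5}\le D\le n^{4/5}$ | $n^{-2/5}$ | $Dn^{-4/5}$ |
| $n^{4/5}\le D\le n^2$ | $n^{-2/5}$ | $1$ |
| $n^2\le D\le n^4$ | $D^{1/5}n^{-4/5}$ | $1$ |
| $D\ge n^4$ | $1$ | $1$ |

For the inverse loss with $\beta=2$, the trade-off in [1] is already nearly optimal. Take equal weights, $c_k=k/K$, $\Gamma_k=K^{-2}$, $\Sigma_k=\Sigma$, and experts tangent to $F$ at $c_k$. By convexity, the Kullback–Leibler bias is at most $C\Lambda K^{-4}$. When $R<1$, the choice $K=\lceil1/h_1\rceil$ makes the bias plus $\operatorname{pen}(m)/n$ of order at most $R\ln(nD)$ for fixed $\kappa$. By Theorem 3.1, only a logarithm can be gained.

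The forward loss requires a different number of experts. In the setting of the table, with $D\to\infty$, Theorem 3.2 shows that uniform consistency needs $K/D^{1/4}\to\infty$. On the example used for Theorem 3.3, inverse likelihood selects $O(n^{1/5})$ experts on average, however large $D$ is.

## 4. Proofs of the main results

### 4.1. Upper bounds in Theorem 3.1

For bounded measurable $u:[0,1]\to\mathbb R^D$ and $v:[0,1]\to\mathbb R$, define a conditional density on $[0,1]$ by

$$
s^*_{u,v}(y\mid x)\ \propto\ \exp\Big\{\sqrt\Lambda\int_0^y\big(\langle u(t),x\rangle-v(t)\big)\,dt\Big\}.\tag{4.1}
$$

The true forward density corresponds to $u_0=\Sigma^{-1}f'$ and $v=\langle u_0,F\rangle$.

**Lemma 4.1 (Dimension-free stability).** *For every law in $\mathcal P$ and all such $u,v$,*

$$
\mathcal L^*(s^*_{u,v})\le C\int_0^1\Big(|u-u_0|^2+\big(v-\langle u,F\rangle\big)^2\Big).
$$

Here $v$ is compared with $\langle u,F\rangle$ rather than with $\langle u_0,F\rangle$. Once $u$ is fixed, estimating this function is a scalar problem.

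**Lemma 4.2 (Piecewise polynomial fit).** *Given $n'$ observations and $0<h\le1$ with $n'h\ge1/5$, there are piecewise polynomial estimators $\hat F^{(0)}$ and $\hat F^{(1)}$ such that, for every law in $\mathcal P$, every $t\in[0,1]$ and every unit vector $e$,*

$$
\mathbb E|\hat F^{(j)}(t)-F^{(j)}(t)|^2\le Ch^{-2j}\Big(\Lambda h^{2\beta}+\frac D{n'h}\Big),\qquad j=0,1,\tag{4.2}
$$

$$
\mathbb E\langle e,\hat F^{(0)}(t)-F(t)\rangle^2\le C\Big(\Lambda h^{2\beta}+\frac1{n'h}\Big).\tag{4.3}
$$

We have $h_2\le h_1$, $\Lambda h_1^{2\beta}=D/(nh_1)$ and $\Lambda h_2^{2\beta}=1/(nh_2)\ge1/n$. We may assume that $n\ge3$, $h_1\le1$ and $nh_2\ge1$. Otherwise $R,R^*\ge1/2$, and both losses are at most $2$.

Form three disjoint subsamples of size $n'=\lfloor n/3\rfloor\ge n/5$. Apply Lemma 4.2 to the first with bandwidth $h_1$, giving $\hat F_1$ and $\hat F_1^{(1)}$, and with bandwidth $h_2$, giving $\hat F_2$. Apply it to the third with bandwidth $h_2$, giving $\hat F_3$.

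**Step 1: variances.** For $j=1,2$, let $\hat\sigma_{j,k}$ be the root mean square of the $k$th coordinate of $X_i-\hat F_j(Y_i)$ over the second subsample, clipped to $[1,\sqrt2]$. Put $\hat\Sigma_j=\operatorname{diag}(\hat\sigma_{j,k}^2)$. The root mean square of the noise itself has mean squared error at most $4/n'$. The triangle inequality in $\mathbb R^{n'}$ therefore gives

$$
\mathbb E(\hat\sigma_{j,k}-\sigma_k)^2\le2\,\mathbb E\int_0^1(\hat F_{j,k}-F_k)^2+C/n.\tag{4.4}
$$

**Step 2: the plug-in estimator.** Let $\hat s(x\mid y)=\Phi_D(x;\hat F_1(y),\hat\Sigma_1)$. By (4.2) and (4.4),

$$
\mathbb E\,\mathrm{KL}(s_0,\hat s)\le C\,\mathbb E\Big[\int_0^1|\hat F_1-F|^2+\sum_k(\hat\sigma_{1,k}-\sigma_k)^2\Big]\le C\Lambda h_1^{2\beta}.
$$

Since $d^2\le\mathrm{KL}$, this proves the inverse upper bound. Now invert $\hat s$ using the uniform law of $Y$. By the chain rule, the forward divergence is at most the joint divergence, which equals $\mathrm{KL}(s_0,\hat s)$. The forward risk of this estimator is thus at most $C\Lambda h_1^{2\beta}$.

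**Step 3: the calibrated estimator.** Use (4.1) with

$$
u=\Lambda^{-1/2}\hat\Sigma_2^{-1}\hat F_1^{(1)},\qquad v=\langle u,\hat F_3\rangle.
$$

By (4.3) and (4.4), $\mathbb E(\hat\sigma_{2,k}-\sigma_k)^2\le C\Lambda h_2^{2\beta}$ for each $k$. Hence

$$
\mathbb E\int|u-u_0|^2\le\frac2\Lambda\,\mathbb E\int|\hat F_1^{(1)}-F'|^2+C\sum_k\mathbb E(\hat\sigma_{2,k}-\sigma_k)^2\int(f_k')^2\le C\big(h_1^{2\beta-2}+\Lambda h_2^{2\beta}\big).
$$

In particular, $\mathbb E\int|u|^2\le C$. Since $\hat F_3$ is independent of $u$, (4.3) gives

$$
\mathbb E\int\langle u,\hat F_3-F\rangle^2\le C\Lambda h_2^{2\beta}.
$$

By Lemma 4.1, the forward risk is at most $C(h_1^{2\beta-2}+\Lambda h_2^{2\beta})$. Choosing whichever of the two estimators has the smaller bound gives $CR^*$. ∎

### 4.2. Lower bounds in Theorem 3.1

In this subsection and the next, $\Sigma=I$ and subscripts on vectors denote coordinates in the basis $(e_k)$.

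**Lemma 4.3 (Width of the forward density).** *For each $\eta>0$ there is $c_\eta>0$ such that, for every law in $\mathcal P$ and every $y_0\in[0,1]$, the following holds with probability at least $1-\eta$ given $Y=y_0$:*

$$
s_0^*(y\mid X)\ge c_\eta\sqrt\Lambda\quad\text{for all }y\in I(y_0):=\{y\in[0,1]:|y-y_0|\le\Lambda^{-1/2}\}.
$$

**Step 1: two hypercubes.** Let $\psi(t)$ be a positive multiple of $t^{\beta+1}(1-t)^{\beta+1}\mathbf 1_{[0,1]}(t)$, scaled so that its derivatives of orders $0,\dots,\beta$ are bounded by $1$. Let $\mathcal K$ be either $\{1\}$ or $\{2,\dots,D\}$, and let $N=|\mathcal K|$. Set

$$
J=\Big\lceil2\max\big\{(n\Lambda/N)^{1/(2\beta+1)},(\Lambda/N)^{1/(2\beta)},1\big\}\Big\rceil,\qquad h=\frac1J,\qquad a^2=\frac{\Lambda h^{2\beta}}N .
$$

Then $a^2(nh+1)\le1/4$. For $0\le j<J$, let $\psi_j(y)=\psi(y/h-j)$. For signs $\varepsilon=(\varepsilon_{jk})$, define

$$
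F_\varepsilon=F_{\rm lin}+a\sum_{j}\sum_{k\in\mathcal K}\varepsilon_{jk}\psi_je_k.
$$

The $i$th derivative of $\Lambda^{-1/2}(F_\varepsilon-F_{\rm lin})$ has norm at most $h^{\beta-i}\le1$. All these laws therefore belong to $\mathcal P$. Denote their conditional densities by $s_\varepsilon$ and $s_\varepsilon^*$.

**Step 2: two posterior draws.** Draw $\varepsilon$ uniformly, and then draw the sample and an independent test pair $(X,Y)$. Let $W$ denote all $n+1$ pairs. The likelihood factorizes over $(j,k)$, so the signs are independent given $W$.

Let $\varepsilon'$ be a conditionally independent copy of $\varepsilon$ given $W$. For any estimator, $\hat s^*(\cdot\mid X)$ is a function of $W$. The triangle inequality gives

$$
\sup_{\mathcal P}\mathbb E\,\mathcal L^*(\hat s^*)\ge\tfrac14\,\mathbb E\,d^2\big(s^*_\varepsilon(\cdot\mid X),s^*_{\varepsilon'}(\cdot\mid X)\big),\tag{4.5}
$$

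and the same holds in the inverse direction.

Condition on $Y=y_0$. Flipping one sign changes the law of $W$ by a Kullback–Leibler divergence of at most $2a^2(nh+1)\le1/2$. By convexity and Pinsker's inequality, every guess of that sign from $W$ is wrong with probability at least $1/4$. In particular,

$$
\mathbb P(\varepsilon_{jk}\ne\varepsilon'_{jk}\mid Y=y_0)\ge1/4.\tag{4.6}
$$

**Step 3: fluctuations of the log-likelihood ratio.** Since $|F_\varepsilon-F_{\rm lin}|$ does not depend on $\varepsilon$,

$$
\Delta(y):=\ln\frac{s_{\varepsilon'}(X\mid y)}{s_\varepsilon(X\mid y)}=a\sum_{j,k}(\varepsilon'_{jk}-\varepsilon_{jk})\,\psi_j(y)\big(X-F_{\rm lin}(y)\big)_k.
$$

Continue to condition on $Y=y_0$, and fix $y,y'\in I(y_0)$. Then

$$
T:=\Delta(y)-\Delta(y')=a\sum_{j,k}(\varepsilon'_{jk}-\varepsilon_{jk})Z_{jk},\qquad Z_{jk}=\alpha_j\big(X-F_{\rm lin}(y')\big)_k-\gamma_{jk},
$$

where

$$
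\alpha_j=\psi_j(y)-\psi_j(y'),\qquad \gamma_{jk}=2\sqrt\Lambda\,(y-y')\,\psi_j(y)\mathbf 1_{\{k=1\}}.
$$

Put $z_{jk}^2=\alpha_j^2+\gamma_{jk}^2$ and $Q(y,y')=a^2\sum_{j,k}z_{jk}^2$.

Given $\varepsilon$, the variable $(X-F_{\rm lin}(y'))_k$ is Gaussian with variance $1$ and mean in $[-3,3]$. Thus $Z_{jk}$ is conditionally Gaussian with second moment of order $z_{jk}^2$. It follows that $\mathbb EZ_{jk}^4\le Cz_{jk}^4$, and that $\mathbb P(Z_{jk}^2<cz_{jk}^2)\le1/8$ for small $c$.

Given $W$, the summands of $T$ are independent and symmetric. By (4.6), and by the Khintchine and Minkowski inequalities,

$$
\mathbb ET^2=4a^2\sum_{j,k}\mathbb E\big[Z_{jk}^2\mathbf 1_{\{\varepsilon_{jk}\ne\varepsilon'_{jk}\}}\big]\ge cQ,\qquad
\mathbb ET^4\le48a^4\,\mathbb E\Big(\sum_{j,k}Z_{jk}^2\Big)^2\le CQ^2.
$$

The Paley–Zygmund inequality yields $\mathbb P(T^2\ge cQ)\ge c_0$ for some constant $c_0>0$.

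**Step 4: passage to the forward loss.** Write $p=s_\varepsilon^*(\cdot\mid X)$ and $q=s^*_{\varepsilon'}(\cdot\mid X)$. Then $q=pe^{\Delta-b}$ for a number $b$ that does not depend on $y$. Since $(e^{t/2}-1)^2\ge c(1\wedge t^2)$,

$$
d^2(p,q)\ge c\int p\,\big(1\wedge(\Delta-b)^2\big)\ge c\iint p(y)p(y')\big(1\wedge(\Delta(y)-\Delta(y'))^2\big)\,dy\,dy'.
$$

Lemma 4.3 with $\eta=c_0/2$, together with Step 3, gives

$$
\mathbb E[d^2(p,q)\mid Y=y_0]\ge c\Lambda\iint_{I(y_0)^2}(1\wedge Q).
$$

Put $w=\Lambda^{-1/2}/2$. If $|y-y'|\le w$, the set of $y_0$ with $y,y'\in I(y_0)$ has length at least $w$. Integrating over $y_0$ and using (4.5), we obtain

$$
\sup_{\mathcal P}\mathbb E\,\mathcal L^*(\hat s^*)\ge\frac cw\iint_{[0,1]^2,\ |y-y'|\le w}\big(1\wedge Q(y,y')\big)\,dy\,dy'.\tag{4.7}
$$

**Step 5: perturbations along the curve.** Take $\mathcal K=\{1\}$. Then $Q\ge4a^2\Lambda(y-y')^2\sum_j\psi_j(y)^2$, and this lower bound is at most $1$ on the domain of integration. Hence the right side of (4.7) is at least $ca^2\asymp1\wedge\Lambda h_2^{2\beta}$.

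**Step 6: perturbations normal to the curve.** Take $\mathcal K=\{2,\dots,D\}$. Since $\Lambda/N\le2$, we have $h\asymp h_1\wedge1$. Also $Q=\Lambda h^{2\beta}\sum_j\alpha_j^2$.

- If $w\ge2h$, take $y$ in the middle half of a cell $[jh,(j+1)h]$ and $w/2\le|y-y'|\le w$. Then $\psi_j(y')=0$, so $\alpha_j^2\ge c$.
- If $w<2h$, take $y/h-j\in[1/8,1/4]$ and $y'-y\in[w/32,w/16]$. Since $\psi'\ge c$ on $[1/8,3/8]$, we get $\alpha_j^2\ge cw^2/h^2$.

In each case these pairs have measure at least $cw$. The right side of (4.7) is therefore at least $c\min\{1,\Lambda h^{2\beta},h^{2\beta-2}\}$. With Step 5, this proves the lower bound $cR^*$.

**Step 7: the inverse loss.** Keep the hypercube of Step 6, and let $H_j\le N$ count the $k$ with $\varepsilon_{jk}\ne\varepsilon'_{jk}$. For $y_0$ in cell $j$, concavity gives

$$
d^2\big(s_\varepsilon(\cdot\mid y_0),s_{\varepsilon'}(\cdot\mid y_0)\big)=2\big(1-e^{-a^2\psi_j(y_0)^2H_j/2}\big)\ge\frac{2H_j}N\big(1-e^{-\Lambda h^{2\beta}\psi_j(y_0)^2/2}\big).
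$$

By (4.6), $\mathbb E[H_j\mid Y=y_0]\ge N/4$. Integrating over $y_0$ proves the lower bound $cR$. ∎

### 4.3. Proof of Theorem 3.2

Set $J=16K$, $h=1/(2\pi J)$ and $a=1\wedge\sqrt\Lambda h^\beta$, and take

$$
F(y)=\big(2\sqrt\Lambda\,y+a\sin(y/h)\big)e_1.
$$

This law belongs to $\mathcal P$, and $\mathrm{KL}(s_0,s_{\rm lin})\le a^2/2\le\Lambda K^{-2\beta}$. By choosing $C_1$ large, we can make both $\Lambda$ and $\omega=2\sqrt\Lambda h$ as large as we wish. In particular, $a\ge\Lambda^{(1-\beta)/2}$.

Let $\chi(t)=te^{-t^2/2}$. For a standard normal variable $\xi$,

$$
\mathbb E\chi(\mu+\sigma\xi)=(1+\sigma^2)^{-3/2}\,\mu\,e^{-\mu^2/(2+2\sigma^2)}.\tag{4.8}
$$

Define

$$
T(x)=\int\chi(x_1-2\sqrt\Lambda\,y)\,s^*(y\mid x)\,dy,
$$

and define $T_0$ in the same way from $s_0^*$. Since $|\chi|\le1$ and $\|p-q\|_1\le2d(p,q)$,

$$
\mathcal L^*(s^*)\ge\tfrac14\,\mathbb E\big(T(X)-T_0(X)\big)^2.\tag{4.9}
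$$

**Step 1: the true statistic oscillates.** The last $D-1$ coordinates of $X$ are independent of the first coordinate and of $Y$. Thus $T_0$ depends only on $z=x_1$. Let $z\in\mathcal I=[\sqrt\Lambda/2,3\sqrt\Lambda/2]$. Given $z$, the variable $t=z-2\sqrt\Lambda\,Y$ has density

$$
\Phi_1\big(t;a\sin((z-t)/\omega),1\big)/B(z)\quad\text{on }[z-2\sqrt\Lambda,z],
$$

where $c\le B(z)\le C$. The first coordinate of $X$ has density $B(z)/(2\sqrt\Lambda)\ge c/\sqrt\Lambda$ on $\mathcal I$.

Put $\mu=a\sin(z/\omega)$. We have $|a\sin((z-t)/\omega)-\mu|\le a|t|/\omega$, and the range of $t$ contains $[-\sqrt\Lambda/2,\sqrt\Lambda/2]$. By (4.8),

$$
\big|B(z)T_0(z)-2^{-3/2}\mu e^{-\mu^2/4}\big|\le C\big(a/\omega+e^{-\Lambda/8}\big).
$$

For large $C_1$, it follows that $T_0\ge ca$ where $\sin(z/\omega)\ge1/2$, and $T_0\le-ca$ where $\sin(z/\omega)\le-1/2$.

**Step 2: the fitted statistic has few sign changes.** We use the following result of Kalai, Moitra and Valiant [14]: a nonzero linear combination of $r$ univariate Gaussian densities with distinct variances has at most $2(r-1)$ real zeros.

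Fix $x_2,\dots,x_D$. By (2.1) and (4.8), $T$ is a positive function of $z$ times a sum of at most $K$ terms, each an affine function of $z$ times a Gaussian density in $z$. Each term is a combination of a Gaussian density and its derivative in the mean. It is therefore a pointwise limit of combinations of two Gaussian densities, and we may perturb all variances to be distinct. Strict signs at finitely many points persist in the approximants. Hence $T$ has at most $4K-2$ sign changes in $z$.

**Step 3: comparison.** The interval $\mathcal I$ splits into $8K$ periods of $\sin(z/\omega)$, each of length $2\sqrt\Lambda/J$. On at least $4K$ of them, $T$ does not take both strict signs. On a third of each such period, $|T-T_0|\ge ca$. Integrating over $z$, and then over the other coordinates, gives $\mathbb E(T-T_0)^2\ge ca^2$. The theorem follows from (4.9). ∎

### 4.4. Proof of Theorem 3.3

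**Step 1: the selected number of experts.** The parameter set of $S_m$ is convex. On it, the functions $\ln(\pi_k\Phi_1(y;c_k,\Gamma_k))$ and $\ln\Phi_D(x;A_ky+b_k,\Sigma_k)$ are Lipschitz in $\theta$ for the maximum norm, with constant $M^C(1+|x|^2)$. Here $C$ is absolute. The same holds for $\ln s_\theta(x\mid y)$, because the logarithm of a sum of exponentials is 1-Lipschitz for that norm.

There is consequently a set $\mathcal N_m\subset S_m$, of size at most $M^{C\dim(S_m)}$, that approximates every $\ln s_\theta$ to within $(1+|x|^2)/(nD)$. At most $D^{KD}$ indices $m$ have $K$ experts. For a large absolute constant $\kappa_0\ge1$ and $\kappa\ge\kappa_0$, we thus have $\sum_m|\mathcal N_m|e^{-\operatorname{pen}(m)/2}\le1$.

Define

$$
V=\sup_{m,\ s\in\mathcal N_m}\Big\{\sum_{i=1}^n\ln\frac s{s_0}(X_i\mid Y_i)-\frac{\operatorname{pen}(m)}2\Big\},\qquad U=\sum_{i=1}^n\frac{1+|X_i|^2}{nD}.
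$$

Likelihood ratios have mean one, so $\mathbb Ee^V\le1$ and $\mathbb EV\le0$. Also $\mathbb EU\le19$. By (2.2),

$$
\tfrac12\operatorname{pen}(\hat m)\le V+U+\sum_{i=1}^n\ln\frac{s_0}{s_{\rm lin}}(X_i\mid Y_i)+\operatorname{pen}(m_0)+D.
$$

Let $\hat K$ be the number of experts in $\hat m$. Since $\operatorname{pen}(\hat m)\ge\hat K\operatorname{pen}(m_0)$ and $\operatorname{pen}(m_0)\ge D$, there is an absolute constant $C_2\ge1$ such that

$$
\mathbb E\hat K\le C_2\Big(1+\frac nD\,\mathrm{KL}(s_0,s_{\rm lin})\Big).\tag{4.10}
$$

**Step 2: conclusion.** Let $K=\lceil4C_2\max(1,1/h_1)\rceil$. Suppose first that $\Lambda\ge C_1K^2$, and take the law of Theorem 3.2. By (4.10),

$$
\mathbb E\hat K\le C_2\big(1+h_1^{-2\beta-1}K^{-2\beta}\big)\le C_2(1+1/h_1)\le K/2.
$$

Thus $\hat K\le K$ with probability at least $1/2$. On this event, the forward loss is at least $c(1\wedge\Lambda K^{-2\beta})\ge cR$.

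If $\Lambda<C_1K^2$, then either $h_1\ge1$ or $\Lambda\le Ch_1^{-2}$. In both cases $R^*\ge cR$, and Theorem 3.1 gives the result. ∎

## 5. Conclusion and perspectives

On the class $\mathcal P$ with $\beta=2$, the inverse trade-off of [1] can be improved by at most a logarithm. The forward risk can be improved polynomially, exactly as far as $R^*$, but not by inverting the estimator selected through (2.2).

The calibrated estimator shows what has to change. Formula (4.1) is the Bayes inversion of a Gaussian inverse regression fitted at the coarse bandwidth $h_1$, in which the law of $Y$ is replaced by a scalar weight fitted at the finer bandwidth $h_2$. Only this scalar weight needs the finer resolution, whereas every additional expert is charged at least $3D$ parameters.

The calibrated estimator is not a finite mixture of the form (2.1), and we have not made it adaptive to $\beta$ and $\Lambda$. Its construction uses a scalar response. Theorem 3.3 does not cover smaller or data-driven penalty constants, such as those of AIC or the slope heuristic, although Theorem 3.2 applies to any selection rule.

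## Appendix A. Proofs of the lemmas

### A.1. Proof of Lemma 4.1: dimension-free stability

Fix $Y=y_0$ and the noise $\zeta$. Write $r=\sqrt\Lambda|y-y_0|$ and $G=\sup_t|\langle u_0(t),\zeta\rangle|$. Since

$$
G\le|\langle u_0(0),\zeta\rangle|+\int_0^1|\langle u_0'(t),\zeta\rangle|\,dt
$$

and $|u_0|,|u_0'|\le4$, we have $\mathbb EG^8\le C$.

The true forward density is proportional to $e^{\ell_0}$, where

$$
\ell_0(y)=\sqrt\Lambda\int_{y_0}^y\langle u_0(t),\zeta\rangle\,dt-\tfrac12\big|\Sigma^{-1/2}(F(y)-F(y_0))\big|^2.
$$

The assumptions on $f$ and $\Sigma$ give

$$
-Gr-8r^2\le\ell_0(y)\le Gr-r^2/4.\tag{A.1}
$$

The density $s^*_{u,v}$ is proportional to $e^{\ell_0+\Delta}$, where

$$
\Delta(y)=\sqrt\Lambda\int_{y_0}^y\Big(\big\langle u(t)-u_0(t),\,\zeta+F(y_0)-F(t)\big\rangle+\langle u(t),F(t)\rangle-v(t)\Big)\,dt.
$$

Define

$$
g=|u-u_0|+|\langle u-u_0,\zeta\rangle|+|v-\langle u,F\rangle|,\qquad
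\delta=\sup_{y\ne y_0}\frac1{|y-y_0|}\Big|\int_{y_0}^yg\Big|.
$$

Then $|\Delta(y)|\le\delta(r+4r^2)$. We claim that

$$
d^2\big(s_0^*(\cdot\mid X),s^*_{u,v}(\cdot\mid X)\big)\le C\delta^2(1+G)^4.\tag{A.2}
$$

This is immediate if $\delta>1/32$. Otherwise, let $p_\tau\propto e^{\ell_0+\tau\Delta}$ for $0\le\tau\le1$. By (A.1),

$$
-(G+1)r-9r^2\le\ell_0+\tau\Delta\le(G+1)r-r^2/8.
$$

The set $\{y\in[0,1]:r\le1\}$ has length at least $\Lambda^{-1/2}$. The normalizing constant of $p_\tau$ is therefore at least $\Lambda^{-1/2}e^{-G-10}$. For $r\ge32(G+1)$, it follows that $p_\tau(y)\le C\sqrt\Lambda\,e^{-r^2/16}$. Hence $\int r^4p_\tau\le C(1+G)^4$.

Since $\partial_\tau\sqrt{p_\tau}=\frac12\sqrt{p_\tau}\,(\Delta-\int\Delta p_\tau)$,

$$
d^2(p_0,p_1)\le\frac14\int_0^1\operatorname{Var}_{p_\tau}(\Delta)\,d\tau\le C\delta^2(1+G)^4.
$$

This proves (A.2).

Neither $g$ nor $G$ depends on $y_0$. For fixed $\zeta$, the Hardy–Littlewood maximal inequality gives $\int_0^1\delta^2\,dy_0\le C\int_0^1g^2$. Therefore

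$$
\mathcal L^*(s^*_{u,v})\le C\,\mathbb E\Big[(1+G)^4\int_0^1g^2\Big].
$$

By the Cauchy–Schwarz inequality, $\mathbb E[(1+G)^4\langle z,\zeta\rangle^2]\le C|z|^2$ for every vector $z$. The lemma follows. ∎

### A.2. Proof of Lemma 4.2: piecewise polynomial fit

Rounding up, we may assume that $h$ is a power of $1/2$. Call a dyadic interval of length $\ell$ *good* if each of its $2\beta$ equal parts contains between $n'\ell/(4\beta)$ and $n'\ell/\beta$ of the $Y_i$. By Chernoff's bound, it fails to be good with probability at most $Ce^{-cn'\ell}$.

Given $t$, let $I$ be the smallest good dyadic interval of length at least $h$ that contains $t$, and let $\ell$ be its length. Fit a polynomial of degree less than $\beta$ to the observations in $I$ by least squares. Let $\hat F^{(j)}(t)$ be its $j$th derivative at $t$. If there is no such interval, set both estimates to zero and put $\ell=2$.

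A good interval contains at least $n'\ell/(4\beta)$ disjoint $\beta$-tuples with one point in each odd-numbered part. Lagrange interpolation on each tuple shows that, for every scalar polynomial $p$ of degree less than $\beta$,

$$
p^{(j)}(t)^2\le\frac{C\ell^{-2j}}{n'\ell}\sum_{Y_i\in I}p(Y_i)^2.
$$

Thus $\hat F^{(j)}(t)=\sum_iw_iX_i$, with weights that depend only on the design and satisfy $\sum w_i^2\le C\ell^{-2j}/(n'\ell)$. Since $I$ contains at most $2n'\ell$ points, $\sum|w_i|\le C\ell^{-j}$.

The fit reproduces polynomials of degree less than $\beta$. By Taylor's formula, its conditional bias has norm at most $C\sqrt\Lambda\,\ell^{\beta-j}$. Its conditional variance in any unit direction is at most $Ch^{-2j}/(n'h)$. Both bounds also hold when $\ell=2$.

Finally, for $k\ge1$, the event $\ell=2^kh$ requires the dyadic interval of length $2^{k-1}h$ containing $t$ not to be good. Since $n'h\ge1/5$, this has probability at most $Ce^{-c2^k}$. Hence $\mathbb E\ell^{2\beta-2j}\le Ch^{2\beta-2j}$, which gives (4.2) and (4.3). ∎

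### A.3. Proof of Lemma 4.3: width of the forward density

By (A.1), $\ell_0\ge-G-8$ on $I(y_0)$, and

$$
\int_0^1e^{\ell_0}\le\Lambda^{-1/2}\int_{\mathbb R}e^{G|t|-t^2/4}\,dt\le C\Lambda^{-1/2}e^{G^2}.
$$

So $s_0^*(y\mid X)\ge c\sqrt\Lambda\,e^{-G-G^2}$ on $I(y_0)$. The variable $G$ is independent of $Y$ and satisfies $\mathbb EG\le C$. Markov's inequality completes the proof. ∎

## References

[1] Nguyen, T., Nguyen, H. D., Chamroukhi, F. and Forbes, F. (2021). A non-asymptotic approach for model selection via penalization in high-dimensional mixture of experts models. arXiv:2104.02640.

[2] Deleforge, A., Forbes, F. and Horaud, R. (2015). High-dimensional regression with Gaussian mixtures and partially-latent response variables. *Statistics and Computing* **25**.

[3] Devijver, E., Gallopin, M. and Perthame, E. (2017). Nonlinear network-based quantitative trait prediction from transcriptomic data. arXiv:1701.07899.

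[4] Mendes, E. F. and Jiang, W. (2012). On convergence rates of mixtures of polynomial experts. *Neural Computation* **24**.

[5] Ghosh, S., Nguyen, H. and Rinaldo, A. (2026). Sparsity saves compute, not samples: oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039.

[6] Norets, A. and Pati, D. (2017). Adaptive Bayesian estimation of conditional densities. *Econometric Theory* **33**.

[7] Cook, R. D., Forzani, L. and Rothman, A. J. (2012). Estimating sufficient reductions of the predictors in abundant high-dimensional regressions. *Annals of Statistics* **40**.

[8] Wu, Y. and Maggioni, M. (2024). Conditional regression for the nonlinear single-variable model. arXiv:2411.09686.

[9] Wu, Y. and Maggioni, M. (2026). The manifold-index model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275.

[10] Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* **10**.

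[11] Wedderburn, R. W. M. (1974). Quasi-likelihood functions, generalized linear models, and the Gauss–Newton method. *Biometrika* **61**.

[12] Newey, W. K. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

[13] Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I* **296**.

[14] Kalai, A. T., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *Proceedings of the 42nd ACM Symposium on Theory of Computing*.

[15] Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory* **37**.
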